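# On or off the grid? Minimax testing of a dictionary finer than the resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of at most $s$ spikes on the torus is observed through a low-pass filter with cut-off frequency $n$, in Gaussian noise. We test whether all the spikes belong to a prescribed list of locations. Butucea, Delmas, Dutfoy and Hardy gave an upper bound on the separation rate for lists whose points are well resolved. We determine the minimax rate for lists that may be much finer than the resolution, including lists whose features span the whole observation space.

The rate is a staircase in the density of the list. For a quasi-regular list whose density lies between $(k-1)n$ and $kn$, positive spikes and $s\ge\sqrt n$, it is of order $s^{1-1/k}n^{1/(2k)}$. For signed spikes, only the even values of $k$ occur. The optimal test applies a certificate of degree about $kn$ to the $k$-th Hermite power of the observation.

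We also determine how far apart the spikes must be. Below the Nyquist density $2n$, a distance of order $1/n$ is enough. Above it, a distance of order $\log(n)/n$ is necessary and sufficient, and at distances of smaller order the rate becomes $s\,n^{o(1)}$.

**Keywords:** goodness-of-fit testing, minimax separation rate, off-the-grid methods, super-resolution.

## 1. Introduction

A spectroscopist who compares a sample with a catalogue of lines wants to know whether the sample contains a line that the catalogue does not list. Butucea, Delmas, Dutfoy and Hardy [7, Section 5] formalized this question as a goodness-of-fit test of the dictionary. They require both the lines of the sample and the lines of the catalogue to be well separated.

The second requirement is restrictive. A catalogue gathers the lines of many compounds, so it can be crowded even when each sample is not. The same happens when one asks whether a signal lies on a given fine grid, that is, whether an off-the-grid model is needed at all.

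We ask what can be tested when the list is finer than the resolution of the instrument. The certificate used in [7] then degenerates. Past the Nyquist density, every possible observation is even an exact linear combination of listed features. We show that the test nevertheless remains possible when every spike is far below the noise level, and we find the exact rate.

### 1.1. Model

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|x|$ be the distance from $x\in\mathbb T$ to $0$. We write $\mathcal P_N$ for the real trigonometric polynomials of degree at most $N$, with the scalar product of $L^2(\mathbb T)$, and set $D_N(x)=\sum_{|j|\le N}e^{2\pi ijx}$.

We work in the low-pass model of [7, Section 7], with cut-off frequency $n$ and $T=2n+1$. The normalized features are $\phi_T(\theta)=T^{-1/2}D_n(\cdot-\theta)$, and we observe

$$
y=\sum_j\beta_j\phi_T(\theta_j)+w=T^{-1/2}D_n*\mu+w,\qquad \mu=\sum_j\beta_j\delta_{\theta_j},
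$$

where $w$ is a standard Gaussian vector of $\mathcal P_n$. For another noise level, all the rates below are multiplied by that level.

The unknown measure $\mu$ has at most $s$ atoms, called spikes, at mutual distances at least $\Sigma/n$. No upper or lower bound is imposed on their amplitudes. In the *positive model* all the $\beta_j$ are positive, as in spectroscopy. In the *signed model* their signs are arbitrary. In both cases $\mathcal M$ denotes the set of admissible measures. The prescribed list is a set $\mathcal Q\subset\mathbb T$ of $s^0\ge1$ points.

### 1.2. Previous work

Certificates are the main tool of off-the-grid estimation [9, 14], and grid-less tests for the presence of a spike are studied in [1]. The test of a list was introduced in [7]. For well-separated lists and signals, Section 5 of that paper bounds the separation rate by $C(s\vee s^0)\sqrt{\log n}$. We know of no lower bound for this problem, and of no result for unresolved lists.

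In the Gaussian sequence model, the rates for sparse detection and for linear functionals are known, with an elbow when the sparsity is the square root of the dimension [10, 11]. They have the form of our rates for $k=1$ and $k=2$. We borrow from Cai and Low [8] the combination of sample splitting, Hermite polynomials and moment matching.

The idea that a $k$-th order statistic sees the $k$-th power of the point spread function, and thereby gains resolution, comes from fluctuation imaging [13], which uses many frames of blinking sources. In multi-reference alignment, the difficulty at high noise is governed by the first moment that separates two signals [3]; see [5] for a super-resolution version. Multi-target detection [4, 18] applies such moments to a single long observation containing many copies of an unknown signal, and [2] obtains lower bounds by comparison with independent observations. These works estimate a signal that is repeated. Here the feature is known, each amplitude is an unbounded nuisance parameter, both hypotheses are composite, and the features overlap because they are band-limited.

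### 1.3. Description of the results

For an integer $k\ge1$, set

$$
\varrho_k(s)=\begin{cases}s\sqrt{\log(en/s^2)}&\text{if }s<\sqrt n,\\[2pt] s\,(n/s^2)^{1/(2k)}&\text{if }s\ge\sqrt n.\end{cases}
$$

Theorem 3.2 states that the minimax separation rate is of order $\varrho_k(s)$, with no logarithmic gap. In the positive model, $k$ is the smallest integer such that $kn$ exceeds the density of the list. In the signed model, it is the smallest even integer with this property. For $s\gg\sqrt n$, the critical amplitude $\varrho_k(s)/s$ tends to zero on every step of the staircase. In the positive model with a well-separated list, the result replaces the bound of [7] by the optimal rate $\varrho_1(s)$, which does not involve $s^0$.

The upper bound assumes that $\Sigma$ is at least of order $\log n$. Theorem 3.3 shows that this condition reflects a transition at the Nyquist density. Below that density, a constant $\Sigma$ gives the same rate for $s\ge\sqrt n$. Above it, groups of listed spikes with $\Sigma=o(\log n)$ can imitate any fixed number of moments of an unlisted spike, and the staircase disappears.

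### 1.4. Roadmap of the paper

Section 2 gives the assumptions and the certificates. Section 3 describes the test and states the main results, which Section 4 specializes to regular grids. The proofs are in Section 5.

## 2. Assumptions and certificates

### 2.1. Density of the list

We define $\lambda^-\le\lambda^+$ by requiring that the largest gap between consecutive points of $\mathcal Q$ be $1/(\lambda^-n)$, and the smallest $1/(\lambda^+n)$. A list with one point has a single gap, of length $1$. For a regular grid, $\lambda^\pm=s^0/n$. The Nyquist density corresponds to the value $2$.

Fix $\varepsilon\in(0,1/2]$ and an integer $k\ge1$, which is even in the signed model. Put $k'=k-1$ in the positive model and $k'=k-2$ in the signed model.

**Assumption 2.1** (Upper density and sparsity). We have $\lambda^+\le k-\varepsilon$, $\;1\le s\le n/(\log n)^{k+1}$ and $s\Sigma\le n/2$.

**Assumption 2.2** (Lower density). Either $k'=0$, or $\lambda^-\ge k'+\varepsilon$.

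Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$, $\varepsilon$ and, in probabilistic statements, on the risk level $\alpha$. All statements hold for $n$ larger than a constant depending on the same quantities.

We measure the distance to the list by

$$
d(\theta)=\min\big(1,\;n\operatorname{dist}(\theta,\mathcal Q)\big).
$$

### 2.2. Definition of the kernels

Let $U_b(x)=b^{-1}\sum_{j=0}^{b-1}e^{2\pi ijx}$, so that $|U_b(x)|\le\min(1,1/(2b|x|))$. Set

$$
\gamma=\frac{\varepsilon}{20k},\qquad m=\lceil10\log n\rceil,\qquad \ell=\frac{3m}{\gamma n},\qquad V=|U_{\lfloor\gamma n\rfloor}|^2,\qquad \chi=|U_{\lfloor\gamma n/m\rfloor}|^{2m}.
$$

The functions $V$ and $\chi$ are even, belong to $\mathcal P_{\gamma n}$ and take values in $[0,1]$. Their Fourier coefficients are non-negative and sum to $1$. We have $V(x)\ge1/2$ for $|x|\le1/n$, and $V(x)\le C(1+n|x|)^{-2}$ everywhere. Since $|U_{\lfloor\gamma n/m\rfloor}(x)|\le1/3$ for $|x|\ge\ell$, we also have

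$$
|\chi^{(i)}(x)|\le n^{i-21}\qquad\text{for }|x|\ge\ell,\quad i=0,1,2.\tag{1}
$$

Our filter is

$$
\psi=\frac{D_N\,\chi}{2N+1}\in\mathcal P_n,\qquad N=\lfloor(1-\gamma)n\rfloor.
$$

It is even, and $|\psi|\le\psi(0)=1$. Its Fourier coefficients lie in $[0,1/(2N+1)]$, and they equal $1/(2N+1)$ for $|j|\le(1-3\gamma)n$.

Let $\psi_0$ be the product of $\psi$ and a smooth even cut-off at scale $\ell$, with values in $[0,1]$, equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $(-2\ell,2\ell)$. Let $\psi_1=\psi-\psi_0$. By (1), for $i=0,1,2$,

$$
\|\psi_1^{(i)}\|_\infty\le n^{-18},\qquad |\psi^{(i)}(x)|\le n^{-18}\quad\text{for }|x|\ge\ell.\tag{2}
$$

### 2.3. Certificates of order $k$

A non-negative element of $\mathcal P_n$ that vanishes at more than $n$ points is zero. We therefore allow certificates of degree up to $kn$.

**Lemma 2.3** (Certificate). *Suppose that $\lambda^+\le k-\varepsilon$, and let $N_k=\lfloor(k-\varepsilon/3)n\rfloor$.*

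*(i) For each $\theta\notin\mathcal Q$, there is a complex trigonometric polynomial $g_\theta$ with spectrum in $[0,N_k]$ such that $g_\theta=0$ on $\mathcal Q$, $g_\theta(\theta)=1$ and $\|g_\theta\|_2^2\le C/(n\,d(\theta)^2)$.*

*(ii) There is $\eta\in\mathcal P_{N_k}$ such that $\eta=0$ on $\mathcal Q$ and $c\,d^2\le\eta\le1$ on $\mathbb T$.*

Such a certificate is out of reach of linear statistics, but it can be reached through the $k$-th power of the filter.

**Lemma 2.4** (Inversion of $\psi^k$). *There is a linear map $g\mapsto g^\sharp$ of $\mathcal P_{(k-\varepsilon/4)n}$ into itself such that $\|g^\sharp\|_2\le C\|g\|_2$, $\|g^\sharp\|_\infty\le C\|g\|_\infty$ and*

$$
n\int g^\sharp(t)\,\psi(t-\theta)^k\,dt=g(\theta)\qquad\text{for all }\theta\in\mathbb T.
$$

Both lemmas are proved in Section 5.1.

## 3. Goodness-of-fit of a fine dictionary

### 3.1. The testing hypotheses

We use the discrepancy

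$$
\mathcal D(\mu)=\sum_j|\beta_j|\,d(\theta_j)^2.
$$

For positive measures and positive prescribed signs, it is equivalent to the discrepancy $\mathcal D_{T,r}$ of [7], with constants depending on $r$. We test

$$
H_0:\ \mu\in\mathcal M,\ \operatorname{supp}\mu\subset\mathcal Q\qquad\text{against}\qquad H_1(\rho):\ \mu\in\mathcal M,\ \mathcal D(\mu)\ge\rho.
$$

The risk of a test $\Psi$ is $\sup_{H_0}\mathbb E_\mu[\Psi]+\sup_{H_1(\rho)}\mathbb E_\mu[1-\Psi]$. For $\alpha\in(0,1)$, the minimax separation rate $\rho^\star(\alpha)$ is the infimum of the $\rho$ for which some test has risk at most $\alpha$.

**Remark 3.1** (On the signs). In [7], the signs are prescribed under $H_0$ and free under $H_1$. That formulation also contains the test of an orthant. In the sequence model, such a test is almost as hard as estimation [6], for reasons unrelated to resolution. To isolate the question of the locations, we impose the same sign constraint under both hypotheses.

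### 3.2. The test procedure

The constants $B,B',C_0,C_1,C_2$ below are fixed in the proof. We set $\tau=C_0\sqrt{\log n}$.

**Step 1: splitting.** Draw an independent copy $w'$ of $w$, and put

$$
X_1=\sqrt T\,\psi*(y+w'),\qquad X_2=\sqrt T\,\psi*(y-w').
$$

Then $X_i=\psi*\mu+W_i$, where $W_1$ and $W_2$ are independent centered stationary Gaussian processes with the same known law.

**Step 2: removal of the tails.** Fix a sequence in $\mathcal M$ that is dense for the seminorm $\|\psi*\cdot\|_\infty$. Let $\tilde\mu$ be its first element such that $\|X_1-\psi*\tilde\mu\|_\infty\le2\tau$, and let $\tilde\mu=0$ if there is none. Put

$$
Z_i=X_i-\psi_1*\tilde\mu.
$$

This step prevents a very large spike from contaminating the whole torus.

**Step 3: large spikes.** Let $G=\{t:|Z_1(t)|\ge B\tau\}$. Divide $G$ into clusters by linking points at distance at most $4\ell$. In each cluster, let $\hat t$ maximize $|Z_1|$, and let $\hat q$ be a nearest point of $\mathcal Q$ to $\hat t$. Define

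$$
S_1=n^{-2}\sum_{\text{clusters}}\big(Z_2'(\hat q)^2-\operatorname{Var}W_2'(0)\big).
$$

**Step 4: small spikes.** If $s\ge\sqrt n$, put $u=\varrho_k(s)/s$ and $\omega=1$. If $s<\sqrt n$, put $u=B'\varrho_k(s)/s$ and

$$
\omega=2\sum_{i\in J}V(\cdot-i/n),\qquad J=\Big\{1\le i\le n:\ \max_{[(i-1)/n,\,i/n]}|Z_1|\ge u\Big\}.
$$

Let $E=\{t:\operatorname{dist}(t,G)>4\ell\}$. Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$ for the law of $W_2(0)$. Since $\eta\omega\in\mathcal P_{(k-\varepsilon/4)n}$, we may define

$$
S_2=n\int_E(\eta\omega)^\sharp(t)\,\mathrm{He}_k(Z_2(t))\,dt.
$$

**Decision.** We reject $H_0$ in any of the following cases:

- (a) $n|\hat t-\hat q|>1/(8k)$ for some cluster;
- (b) $S_1>C_1\sqrt s$;
- (c) $S_2>C_2\,su^k$.

### 3.3. Main results

**Theorem 3.2** (The staircase). *Let $\alpha\in(0,1)$ and suppose that Assumption 2.1 holds. There is a constant $\Sigma_0$, depending only on $k$ and $\varepsilon$, such that:*

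*(i) if $\Sigma\ge\Sigma_0\log n$, then $\rho^\star(\alpha)\le C\varrho_k(s)$;*

*(ii) if Assumption 2.2 holds, then $\rho^\star(\alpha)\ge c\,\varrho_k(s)$.*

The proofs are in Sections 5.2 and 5.3. The next result concerns spikes that are closer to each other.

**Theorem 3.3** (Transition at the Nyquist density). *Let $\alpha\in(0,1)$ and suppose that Assumption 2.1 holds. There is a constant $\Sigma_1\ge1$, depending only on $k$ and $\varepsilon$, such that:*

*(i) if $k\le2$, $s\ge\sqrt n$ and $\Sigma\ge\Sigma_1$, then $\rho^\star(\alpha)\le C\varrho_k(s)$;*

*(ii) if $\Sigma\ge\Sigma_1$, then $\rho^\star(\alpha)\le Cs\sqrt{\log n}$;*

*(iii) if $\lambda^-\ge2+\varepsilon$ and $s\ge\sqrt n$, then for every integer $p\ge1$ there are $c_p,C_p>0$, depending only on $p,k,\varepsilon$, such that*

$$
\rho^\star(\alpha)\ge e^{-C_p\Sigma}(\log n)^{-p-1}\varrho_p(s)
$$

*whenever $1\le\Sigma\le c_p\log n$ and $n\ge n_0(p,k,\varepsilon,\alpha)$.*

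The proofs are in Sections 5.4 and 5.5.

**Corollary 3.4.** *Suppose that Assumption 2.1 holds, that $\lambda^-\ge2+\varepsilon$ and that $s\ge n^{1/2+\varepsilon}$.*

*(i) If $\Sigma_1\le\Sigma=o(\log n)$, then $\rho^\star(\alpha)=s\,n^{o(1)}$.*

*(ii) There is $c>0$ such that $\rho^\star(\alpha)\ge n^c\varrho_k(s)$ whenever $1\le\Sigma\le c\log n$.*

*Proof.* We have $\varrho_p(s)\ge s\,n^{-1/(2p)}$ for every $p$, so (i) follows from Theorem 3.3 (ii) and (iii). For (ii), take $p=k+1$ and use $\varrho_{k+1}(s)/\varrho_k(s)\ge n^{\varepsilon/(k(k+1))}$. ∎

Above the Nyquist density, the condition on $\Sigma$ in Theorem 3.2 (i) is thus optimal up to the value of $\Sigma_0$.

## 4. Regular grids

Let $\mathcal Q=\{j/s^0:1\le j\le s^0\}$, and suppose that $s^0/n$ converges to a non-integer $\lambda>0$. For $s\ge\sqrt n$ and under its other conditions, Theorem 3.2 gives the following orders for $\rho^\star(\alpha)$.

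| $\lambda$ | positive model | signed model |
|---|---|---|
| $(0,1)$ | $n^{1/2}$ | $s^{1/2}n^{1/4}$ |
| $(1,2)$ | $s^{1/2}n^{1/4}$ | $s^{1/2}n^{1/4}$ |
| $(2,3)$ | $s^{2/3}n^{1/6}$ | $s^{3/4}n^{1/8}$ |
| $(3,4)$ | $s^{3/4}n^{1/8}$ | $s^{3/4}n^{1/8}$ |
| $(4,5)$ | $s^{4/5}n^{1/10}$ | $s^{5/6}n^{1/12}$ |

Here one may take $\eta(\theta)=\sin^2(\pi s^0\theta)$. When there is no large spike, $S_2$ compares the Fourier coefficients of $\mathrm{He}_k(Z_2)$ at the frequencies $0$ and $s^0$. It estimates $\sum_j\beta_j^k\sin^2(\pi s^0\theta_j)$ with an error of order $\sqrt n$. Powers of order less than $\lambda$ do not contain the frequency $s^0$, which explains the steps.

**Remark 4.1.** Our results do not give the exact rate at the densities where the staircase jumps. Nor do they give it above the Nyquist density when $\Sigma/\log n$ tends to a positive constant smaller than $\Sigma_0$.

## 5. Technical proofs

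### 5.1. Proofs of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* We use the following consequence of the Hilbert inequality of Montgomery and Vaughan [20]; see also [19]. If the points $q\in\mathbb T$ are at mutual distances at least $1/L$, then

$$
\sum_{j=0}^{M}\Big|\sum_qa_qe^{2\pi ijq}\Big|^2\ge(M+1-L)\sum_q|a_q|^2.
$$

Take $M=\lfloor(k-2\varepsilon/3)n\rfloor$ and $L=(k-\varepsilon)n$. By duality, any values $(z_q)_{q\in\mathcal Q}$ are interpolated by a polynomial $h$ with spectrum in $[0,M]$ and $\|h\|_2^2\le3(\varepsilon n)^{-1}\sum_q|z_q|^2$.

We add the point $\theta$ by a device in the spirit of Haraux [17]. Let $b=\lfloor\varepsilon n/3\rfloor$. For $b|x|\le1/4$ we have $|\operatorname{Im}U_b(x)|\ge2(b-1)|x|$, and for $b|x|\ge1/4$ we have $|U_b(x)|\le0.95$. Hence $U=U_b(\cdot-\theta)$ satisfies $|1-U(q)|\ge c\,d(\theta)$ for all $q\in\mathcal Q$. Moreover $\sum_q|U(q)|^2\le C$, because the gaps are at least $1/(kn)$.

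Let $h$ interpolate the values $z_q=U(q)/(1-U(q))$, and set

$$
g_\theta=U-(1-U)h.
$$

This polynomial vanishes on $\mathcal Q$, equals $1$ at $\theta$ and has its spectrum in $[0,N_k]$. Its norm is at most $b^{-1/2}+2\|h\|_2\le C/(\sqrt n\,d(\theta))$. This proves (i).

Let $(e_i)$ be an orthonormal basis of the space of polynomials with spectrum in $[0,N_k]$ that vanish on $\mathcal Q$. Set $\eta=(N_k+1)^{-1}\sum_i|e_i|^2$, which is the noise-space function of the MUSIC algorithm [21]. Then $(N_k+1)\eta(\theta)$ is the supremum of $|g(\theta)|^2/\|g\|_2^2$ over this space. The supremum is at most $N_k+1$, and by (i) it is at least $cn\,d(\theta)^2$. This proves (ii). ∎

*Proof of Lemma 2.4.* Put $a_j=n\widehat{\psi^k}(j)$, and consider the range $|j|\le(k-\varepsilon/5)n=(1-4\gamma)kn$.

Choose integers $j_1,\dots,j_{k-1}$ within $\gamma n/k$ of $j/k$, and let $j_k=j-j_1-\dots-j_{k-1}$. All these indices are at most $(1-3\gamma)n$ in absolute value, and there are at least $cn^{k-1}$ choices. Since $\hat\psi\ge0$, we get $a_j\ge c$.

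We also have $|a_{j+1}-a_j|\le C/n$ within this range. For $k=1$ the sequence is constant there. For $k\ge2$, we use $\widehat{\psi^k}=\hat\psi*\widehat{\psi^{k-1}}$, together with

$$
\sum_j|\hat\psi(j+1)-\hat\psi(j)|\le\frac2{2N+1},\qquad \|\widehat{\psi^{k-1}}\|_\infty\le\frac1{2N+1}.
$$

Let $\kappa$ be the even trapezoidal function equal to $1$ for $|j|\le(k-\varepsilon/4)n$ and to $0$ for $|j|\ge(k-\varepsilon/5)n-1$. Define a real even polynomial $R$ by $\hat R(j)=\kappa(j)/a_j$ where $\kappa(j)\ne0$, and $\hat R(j)=0$ elsewhere. It has $O(n)$ non-zero coefficients, which are bounded and have increments $O(1/n)$. Parseval's identity gives

$$
\int(1+n^2|x|^2)R(x)^2\,dx\le Cn,
$$

so $\|R\|_1\le C$ by the Cauchy–Schwarz inequality. The map $g^\sharp=R*g$ has the required properties. ∎

### 5.2. Proof of Theorem 3.2 (i)

We take $\Sigma_0=660/\gamma$, so that the spikes are at least $20\ell$ apart. The first lemma justifies Step 2.

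**Lemma 5.1.** *Let $\nu=\mu-\tilde\mu$ with $\mu,\tilde\mu\in\mathcal M$. Then*

$$
\|\psi_1*\nu\|_\infty+\|\psi_1'*\nu\|_\infty\le n^{-15}\|\psi*\nu\|_\infty.
$$

*Proof.* Pair an atom of $\mu$ with an atom of $\tilde\mu$ when their distance is less than $5\ell$. Each atom belongs to at most one pair. This writes $\nu$ as a sum of at most $n$ measures $\nu_r=a\delta_x+b\delta_{x'}$, with $b=0$ for unpaired atoms, whose supports are at least $5\ell$ apart.

Put $[\nu_r]=|a+b|+|b|\,|x-x'|$ and $M=\max_r[\nu_r]$. By (2), $\|\psi_1^{(i)}*\nu_r\|_\infty\le n^{-18}M$ for $i=0,1$. The left-hand side of the claim is therefore at most $2n^{-17}M$.

On the other hand, $|\hat\nu_r(0)|=|a+b|$ and $|\hat\nu_r(1)|\ge4|b|\,|x-x'|-|a+b|$. Hence $\|\psi*\nu_r\|_\infty\ge c[\nu_r]/n$. The functions $\psi_0*\nu_r$ have disjoint supports, so

$$
\|\psi*\nu\|_\infty\ge cM/n-2n^{-17}M.
$$

Thus $M\le Cn\|\psi*\nu\|_\infty$, and the lemma follows. ∎

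**The noise.** The covariance function of $W_i$ is $F=2T\,\psi*\psi$. We have $0\le\hat F\le C/n$, $F(0)\le C$ and $|F''(0)|\le Cn^2$. By (2), $|F''(x)|\le n^{-15}$ for $|x|\ge2\ell$.

On an arc $I$ of length $1/n$ containing $t_0$, we have $\sup_I|W_1|\le|W_1(t_0)|+\int_I|W_1'|$. Both terms are sub-Gaussian with a bounded constant, the second by Jensen's inequality. Therefore

$$
\mathbb P\big(\sup_I|W_1|\ge z\big)\le Ce^{-cz^2}.\tag{3}
$$

We fix $C_0$ so that the event $\mathcal A=\{\|W_1\|_\infty\le\tau\}$ has probability at least $1-1/n$. On $\mathcal A$ we have $\|\psi*(\mu-\tilde\mu)\|_\infty\le3\tau$, and Lemma 5.1 gives

$$
Z_i=f+W_i,\qquad f=\psi_0*\mu+e,\qquad \|e\|_\infty+\|e'\|_\infty\le n^{-14}.\tag{4}
$$

The objects $f,G,E,\hat q,\omega$ are determined by $\mu$ and $X_1$. Below we work on $\mathcal A$, and we compute the means and variances of $S_1$ and $S_2$ conditionally on $X_1$.

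**Large spikes.** Let $I_j=[\theta_j-2\ell,\theta_j+2\ell]$. Since $|Z_1-\psi_0*\mu|\le2\tau$, for $B>2$ the clusters are exactly the non-empty sets $G\cap I_j$. Call spike $j$ *strong* if $G\cap I_j\ne\emptyset$, and *weak* otherwise. Then:

- a strong spike has $|\beta_j|\ge(B-2)\tau$ and $I_j\cap E=\emptyset$;
- a weak spike has $|\beta_j|\le(B+2)\tau$ and $I_j\subset E$.

For a strong spike, the inequality $|Z_1(\hat t_j)|\ge|Z_1(\theta_j)|$ gives $|\psi(\hat t_j-\theta_j)|\ge1-4/(B-2)$. But $|\psi(x)|\le|U_{2N+1}(x)|\le1-c$ when $n|x|\ge1/(8k)$. We can thus fix $B\ge3$ so that $n|\hat t_j-\theta_j|\le1/(8k)$.

Under $H_0$, this implies $\hat q_j=\theta_j$, and (a) does not occur. Under either hypothesis, if (a) does not occur, then $n|\hat q_j-\theta_j|\le1/4$. For $n|x|\le1/4$,

$$
|\psi'(x)|=\sum_r2\pi|r|\,\hat\psi(r)\sin(2\pi|r||x|)\ge cn^2|x|.
$$

The mean of $S_1$ is $M_1=n^{-2}\sum_{j\text{ strong}}f'(\hat q_j)^2$. Suppose that (a) does not occur. The covariance matrix of the variables $W_2'(\hat q_j)/n$ then has bounded operator norm, by the estimates on $F''$. Using (4) and $|\beta_j|\ge1$, we get

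$$
M_1\le1\ \text{ under }H_0,\qquad M_1\ge c\sum_{j\text{ strong}}|\beta_j|\,d(\theta_j)^2-1,\qquad \operatorname{Var}S_1\le C(s+M_1).\tag{5}
$$

**Small spikes.** Put $g=(\eta\omega)^\sharp$. Since $0\le\omega\le C$, Lemma 2.4 gives $\|g\|_\infty\le C$ and $\|g\|_2\le C\|\omega\|_2$. We use the identities

$$
\mathrm{He}_k(f+W_2)=\sum_{r=0}^k\binom krf^{k-r}\,\mathrm{He}_r(W_2),
$$

$$
\mathbb E\big[\mathrm{He}_r(W_2(t))\,\mathrm{He}_{r'}(W_2(t'))\big]=\mathbf 1_{\{r=r'\}}\,r!\,F(t-t')^r.
$$

The mean of $S_2$ is $M_2=n\int_Egf^k$. The arcs $I_j$ are disjoint and $|f|\le C\tau$ on $E$. Hence (2), (4) and Lemma 2.4 yield

$$
M_2=\sum_{j\text{ weak}}\beta_j^k\,\eta(\theta_j)\,\omega(\theta_j)+O(1/n).\tag{6}
$$

Every term of this sum is non-negative, because $\beta_j>0$ or $k$ is even. Under $H_0$ every term is zero.

For $1\le r\le k$, the Fourier coefficients of $F^r$ lie in $[0,C/n]$. Since $n\int_Ef^2\le Cs\tau^2$, we obtain

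$$
\operatorname{Var}S_2\le Cn\sum_{r=1}^k\int_Eg^2f^{2(k-r)}\le C\big(n\|\omega\|_2^2+s(\log n)^{k-1}\big).
$$

We claim that, outside an event of probability at most $\alpha/20$,

$$
\operatorname{Var}S_2\le Cs^2u^{2k}.\tag{7}
$$

If $s\ge\sqrt n$, then $s^2u^{2k}=n$, and (7) follows from Assumption 2.1.

If $s<\sqrt n$, then $n\|\omega\|_2^2\le C|J|$. At most $Cs\log n$ of the arcs $[(i-1)/n,i/n]$ meet $\bigcup_jI_j$. On any other such arc, $i\in J$ requires $\sup|W_1|\ge u/2$. By (3), for $B'$ large enough,

$$
\mathbb E[|J|\mathbf 1_{\mathcal A}]\le Cs\log n+Cne^{-cu^2}\le C(s\log n+s^2).
$$

Markov's inequality gives $\operatorname{Var}S_2\le C(s^2+s(\log n)^k)$ outside an event of probability $\alpha/20$. This implies (7), since $(\log n)^k\le s$ when $s\ge n^{1/4}$, and $\log n\le Cu^2$ otherwise.

**Type I error.** By (5), (6), (7) and Chebyshev's inequality, we can fix $C_1$ and $C_2$ so that the rejection probability under $H_0$ is at most $\alpha/4$.

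**Type II error.** Suppose that $\mathcal D(\mu)\ge\rho=C_3su$, with $C_3\ge12$. The spikes with $|\beta_j|\le3u$ contribute at most $\mathcal D(\mu)/4$ to the discrepancy.

Call a spike *missed* if $|\beta_j|>3u$ and $\omega(\theta_j)<1$. This can only happen when $s<\sqrt n$. It implies $|Z_1(\theta_j)|<u$, and hence $|W_1(\theta_j)|>u$. Since

$$
\mathbb E\sum_j|\beta_j|\,d(\theta_j)^2\,\mathbf 1_{\{|W_1(\theta_j)|>u\}}\le Ce^{-cB'^2}\mathcal D(\mu),
$$

for $B'$ large the missed spikes contribute at most $\mathcal D(\mu)/4$, outside an event of probability $\alpha/20$.

Two cases remain.

- The strong spikes contribute at least $\rho/4$. Then either (a) occurs, or $M_1\ge cC_3\sqrt s-1$ by (5), because $su\ge\sqrt s$.
- The weak spikes with $|\beta_j|>3u$ and $\omega(\theta_j)\ge1$ contribute at least $\rho/4$. Then (6) and $\eta\ge cd^2$ give $M_2\ge cC_3su^k-C/n$.

For $C_3$ large, Chebyshev's inequality bounds the type II error by $\alpha/4$.

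The test $\Psi$ thus has risk at most $\alpha/2$ at a separation $\rho\le C\varrho_k(s)$. It depends on $w'$, but the non-randomized test $\mathbf 1\{\mathbb E[\Psi\mid y]\ge1/2\}$ has at most twice its risk. ∎

### 5.3. Proof of Theorem 3.2 (ii)

**Reduction to independent arcs.** The Dirichlet kernel has long tails, so we compare our experiment with a more informative one. Let

$$
\Gamma=T^{-1/2}D_{n+\lceil\gamma n\rceil}\,\chi\in\mathcal P_{(1+3\gamma)n},\qquad \Gamma_\theta=\Gamma(\cdot-\theta),\qquad K=\Gamma*\Gamma.
$$

We have $0\le\hat\Gamma\le T^{-1/2}$, with $\hat\Gamma(j)=T^{-1/2}$ for $|j|\le n$. Hence $y$ has the law of the projection on $\mathcal P_n$ of $\Gamma*\mu$ plus white noise. Moreover,

$$
|K|\le\|\Gamma\|_2^2\le2,\qquad \|K\|_2^2\le2/T.
$$

By (1), $|\Gamma(x)|\le n^{-20}$ for $|x|\ge\ell$, and $|K(x)|\le n^{-19}$ for $|x|\ge2\ell$.

Cut $\mathbb T$ into $M\le s$ arcs $A_i$ of equal length. Let $A_i'$ be the middle half of $A_i$, and $A_i''$ its middle quarter. By Assumption 2.1, $M\ell\to0$, and the arcs $A_i'$ are at least $\Sigma/n$ apart.

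**Lemma 5.2.** *For $h\in\{0,1\}$ and $i\le M$, let $\pi_i^h$ be the law of a random measure of total variation at most $n$, supported in $A_i'$ with probability at least $1-n^{-3}$. Suppose that each $\pi_i^0$ gives mass at least $1/2$ to the zero measure. Let $P^h$ be the law of $y$ when $\mu$ is the sum of independent draws $\mu_i\sim\pi_i^h$. Put*

$$
\Delta_{i,j}=\Big\|\int(\Gamma*\nu)^{\otimes j}\,d(\pi_i^1-\pi_i^0)(\nu)\Big\|^2,\qquad \Delta=\sum_{i\le M}\sum_{j\ge1}\frac{\Delta_{i,j}}{j!},
$$

*where the norm is that of $L^2(\mathbb T^j)$. Then $\mathrm{TV}(P^0,P^1)\le(e^{2\Delta}-1)^{1/2}+1/n$.*

*Proof.* Suppose that each $\Gamma*\mu_i$ is observed separately, in its own independent white noise. Let $L_i^h$ be the likelihood ratio of the $i$-th observation with respect to pure noise. Then $L_i^0\ge1/2$. The chi-square divergence between the two laws of this observation is therefore at most

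$$
2\,\mathbb E_0(L_i^1-L_i^0)^2=2\iint e^{\langle\Gamma*\nu,\,\Gamma*\nu'\rangle}\,d(\pi_i^1-\pi_i^0)(\nu)\,d(\pi_i^1-\pi_i^0)(\nu')=2\sum_{j\ge1}\frac{\Delta_{i,j}}{j!}.
$$

The two product laws are thus at total variation distance at most $(e^{2\Delta}-1)^{1/2}$.

Now restrict the $i$-th observation to $A_i$, and glue the pieces together. The result is $\sum_i\mathbf 1_{A_i}(\Gamma*\mu_i)$ plus white noise. With probability at least $1-n^{-2}$, this mean is within $n^{-18}$ of $\Gamma*\mu$ in $L^2$. After projection on $\mathcal P_n$, we therefore get a law within $2n^{-2}$ of $P^h$ in total variation. ∎

To prove $\rho^\star(\alpha)\ge\rho$, it is now enough to find such priors with two properties. First, $\Delta$ must be smaller than a suitable constant depending on $\alpha$. Second, $H_0$ and $H_1(\rho)$ must hold with probability tending to $1$ under the respective priors.

We use the set $\Omega=\{\theta:d(\theta)\ge1/(4k)\}$. Since the gaps of $\mathcal Q$ are at least $1/(kn)$, it occupies at least a quarter of every arc of length at least $4/n$.

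**Priors with one spike per arc.** In this section we take $M=s$. Each $\mu_i$ is either zero or a single spike of modulus $a$. Its sign is positive in the positive model. In the signed model it is uniform and independent of the location, so that $\Delta_{i,j}=0$ for odd $j$.

The laws of the locations will give mass at most $Cs/n$ to each arc of length $1/n$. On such an arc $I$, we have $\sup_IK^2\le n\int_IK^2+2\int_I|KK'|$. By Bernstein's inequality, these suprema have a bounded sum over a partition of $\mathbb T$ into $n$ such arcs. Using $|K|^j\le2^{j-2}K^2$, we obtain

$$
\Delta_{i,j}\le C\,\frac sn\,(2a^2)^j\qquad\text{for }j\ge2.\tag{8}
$$

**Case 1: $s<\sqrt n$ or $k'=0$.** Under $\pi_i^0$ there is no spike. Under $\pi_i^1$ there is one, located uniformly on $\Omega\cap A_i'$. The density of its location is at most $8s$. Since $0\le\hat K\le1/T$, the bound (8) then also holds for $j=1$. Under the alternative prior, $\mathcal D(\mu)\ge sa/(4k)^2$.

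If $s<\sqrt n$, then $\Delta\le C(s^2/n)(e^{2a^2}-1)$. We take $2a^2=\log(1+cn/s^2)$ with $c$ small.

If $s\ge\sqrt n$ and $k'=0$, then $\Delta_{i,j}=0$ for $j<k$. So $\Delta\le Cs^2a^{2k}/n$ for $a\le1$, and we take $a=c(n/s^2)^{1/(2k)}$.

In both cases we get $\rho^\star(\alpha)\ge c\varrho_k(s)$.

**Case 2: $s\ge\sqrt n$ and $k'\ge1$.** Let $v_q$ be the length of the Voronoi cell of $q\in\mathcal Q$. We use Gröchenig's sampling inequality [16]. If a trigonometric polynomial $g$ has its spectrum in an interval of length $L\le(\lambda^--\varepsilon/2)n$, then

$$
\sum_qv_q|g(q)|^2\ge c_0\|g\|_2^2,\qquad c_0=\Big(\frac\varepsilon{2k}\Big)^2.\tag{9}
$$

We recall the argument. After a modulation that centers the spectrum, $\|g'\|_2\le\pi L\|g\|_2$. Apply Wirtinger's inequality on each half of each cell. It shows that $g$ is within $L\|g\|_2/(\lambda^-n)$, in $L^2$, of the step function equal to $g(q)$ on the cell of $q$. This gives (9), since $\lambda^-\le k$.

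Let $\nu^0=\sum_qv_q\delta_q$ and $L=\lfloor(k'+\varepsilon/2)n\rfloor$. By (9) and Assumption 2.2, the Toeplitz matrix of size $L+1$ formed from the Fourier coefficients of $\nu^0-c_0\,\mathrm{Leb}$ is positive semi-definite. By the Carathéodory–Toeplitz theorem [15], every such matrix is the Toeplitz matrix of a positive measure. There is therefore a probability measure $\nu^1\ge c_0\,\mathrm{Leb}$ such that

$$
\int g\,d\nu^1=\int g\,d\nu^0\qquad\text{for all }g\in\mathcal P_L.\tag{10}
$$

Since $\lambda^-\ge1$, the measure $\nu^0$ gives mass at most $2/n$ to each arc of length $1/n$. Applying (10) to translates of $V$, we see that $\nu^1$ gives such arcs mass at most $C/n$.

We localize these measures with the windows $\zeta_i=\mathbf 1_{A_i''}*\chi/\hat\chi(0)\in\mathcal P_{\gamma n}$, which take values in $[0,1]$. Since $\hat\chi(0)\ge1/n$, (1) gives $\zeta_i\le n^{-20}$ outside $A_i'$. By (10), the number $m_i=\int\zeta_i\,d\nu^h$ does not depend on $h$, and it lies in $[c_0/(4s),C/s]$.

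Under $\pi_i^h$, let there be no spike with probability $1/2$, and otherwise one spike whose location has law $\zeta_i\nu^h/m_i$. Then Lemma 5.2 and (8) apply.

For $j\le k'$, the function $K(\theta-\cdot)^j\zeta_i$ has degree at most $k'(1+3\gamma)n+\gamma n\le L$. Hence $\Delta_{i,j}=0$ by (10). In the signed model, $j=k-1$ is odd. So in both models $\Delta_{i,j}=0$ for all $j<k$. It follows that $\Delta\le Cs^2a^{2k}/n$ for $a\le1$, and we take $a=c(n/s^2)^{1/(2k)}$.

With probability tending to $1$, all the spikes lie in the arcs $A_i'$, so that $\mu\in\mathcal M$. Under the null prior they lie in $\mathcal Q$. Under the alternative prior, $\int_\Omega\zeta_i\,d\nu^1\ge c_0/(16s)$, so each arc independently carries a spike in $\Omega$ with probability at least $c$. Since $s\to\infty$, we get $\mathcal D(\mu)\ge csa$ with probability tending to $1$. ∎

### 5.4. Proof of Theorem 3.3 (i) and (ii)

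**Lemma 5.3.** *Let $\mathcal Q'$ be a list whose gaps are at least $1/((2-\varepsilon)n)$, and let $d'$ be the associated distance function. There is $\Sigma_1\ge1$, depending only on $k$ and $\varepsilon$, with the following property. If $\Sigma\ge\Sigma_1$ and $\mu\in\mathcal M$, then there is $g\in\mathcal P_n$ vanishing on $\mathcal Q'$ such that*

$$
\int g\,d\mu\ge\frac12\int d'\,d|\mu|,\qquad \|g\|_1+\|g\|_2^2\le\frac{Cs}n.
$$

*Proof.* Apply Lemma 2.3 (i) to $\mathcal Q'$, with $2$ in place of $k$. For $\theta\notin\mathcal Q'$, set

$$
G_\theta(x)=d'(\theta)\operatorname{Re}\big[e^{-2\pi i\lfloor N_2/2\rfloor(x-\theta)}g_\theta(x)\big].
$$

This polynomial has degree at most $(1-\varepsilon/6)n+1$, vanishes on $\mathcal Q'$ and equals $d'(\theta)$ at $\theta$. It is bounded by $d'(\theta)\sqrt{N_2+1}\,\|g_\theta\|_2\le C$. Bernstein's inequality then gives $|G_\theta|\le Cd'$.

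Take

$$
g=\sum_{j:\,\theta_j\notin\mathcal Q'}\operatorname{sgn}(\beta_j)\,G_{\theta_j}\,V(\cdot-\theta_j).
$$

By the decay of $V$, we have $\operatorname{sgn}(\beta_j)\,g(\theta_j)\ge(1-C\Sigma^{-2})\,d'(\theta_j)$ for every $j$. We also have $\|g\|_\infty\le C$ and $\|g\|_1\le Cs/n$. The lemma follows. ∎

*Proof of (i).* If $k=1$, the model is positive and $\eta\in\mathcal P_n$. The statistic $\sqrt T\langle y,\eta\rangle$ has variance at most $T$. Its mean $\int\eta\,d\mu$ is zero under $H_0$, and is always at least $c\mathcal D(\mu)$. Hence $\rho^\star(\alpha)\le C\sqrt n$.

If $k=2$, let $\Pi$ be the orthogonal projection on $\{g\in\mathcal P_n:g=0\text{ on }\mathcal Q\}$, and put $z=\|\Pi\,\mathbb Ey\|_2$. Under $H_0$ we have $z=0$. Lemma 5.3 with $\mathcal Q'=\mathcal Q$ gives $z\ge c\mathcal D(\mu)/\sqrt s$ in general. The statistic $\|\Pi y\|_2^2-\operatorname{rank}\Pi$ has mean $z^2$ and variance at most $2T+4z^2$. Hence $\rho^\star(\alpha)\le Cs^{1/2}n^{1/4}$. ∎

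*Proof of (ii).* As in (3), there is $t=C\sqrt{T\log n}$ such that $\|w\|_\infty<t$ with probability at least $1-1/n$. We accept when some $\tilde\mu$ satisfying $H_0$ has $\|y-T^{-1/2}D_n*\tilde\mu\|_\infty<t$. The type I error is at most $1/n$.

Suppose that we accept and that $\|w\|_\infty<t$. Apply Lemma 5.3 with $\mathcal Q'=\operatorname{supp}\tilde\mu$, or with any one point of $\mathcal Q$ if $\tilde\mu=0$. Since $d'\ge d\ge d^2$,

$$
\tfrac12\mathcal D(\mu)\le\int g\,d(\mu-\tilde\mu)=\langle g,\,D_n*(\mu-\tilde\mu)\rangle\le2t\sqrt T\,\|g\|_1\le Cs\sqrt{\log n}.
$$

So the type II error is at most $1/n$ when $\rho$ is a large multiple of $s\sqrt{\log n}$. ∎

### 5.5. Proof of Theorem 3.3 (iii)

In this section the constants may also depend on $p$. The priors will be carried by positive measures, so the proof covers both models. We first fix $\theta\in\Omega$, and reproduce the first $p$ moments of a spike at $\theta$ with separated groups of listed spikes.

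**Step 1: interpolation that avoids given points.** Let $b=\lceil p(2k\Sigma+1)\rceil$, and let $\mathcal F\subset\mathcal Q$ have at most $b$ points. We claim that there is a signed measure $\nu$ on $(\mathcal Q\setminus\mathcal F)\cap[\theta-\ell,\theta+\ell]$ such that

$$
\|\nu\|_{\mathrm{TV}}\le L,\qquad \|\Gamma*\nu-\Gamma_\theta\|_2\le Ln^{-20},\qquad\text{where }L=e^{C\Sigma}\log n.\tag{11}
$$

Since $\lambda^-\ge2+\varepsilon$, inequality (9) applies to every $g\in\mathcal P_{(1+\varepsilon/4)n}$. It gives $g(\theta)^2\le Cn\|g\|_2^2\le C\sum_qg(q)^2$. By duality, there are reals $z_q$ with $\sum_qz_q^2\le C$ and

$$
g(\theta)=\sum_qz_q\,g(q)\qquad\text{for all }g\in\mathcal P_{(1+\varepsilon/4)n}.\tag{12}
$$

For $q\in\mathcal F$, let $n_q=\min\big(\lfloor\gamma n/b\rfloor,\lfloor1/(2|q-\theta|)\rfloor\big)\ge1$, and define

$$
P(x)=\prod_{q\in\mathcal F}\frac{\sin^2(\pi n_q(x-q))}{\sin^2(\pi n_q(\theta-q))}\in\mathcal P_{\gamma n}.
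$$

If $q$ is the $r$-th closest point of $\mathcal F$ to $\theta$, then $n|q-\theta|\ge r/(8k)$. Therefore

$$
|\sin(\pi n_q(\theta-q))|\ge2n_q|q-\theta|\ge\frac{\gamma r}{8kb}.
$$

It follows that $\|P\|_\infty\le(8k/\gamma)^{2b}(b^b/b!)^2\le e^{C\Sigma}$. Moreover $P(\theta)=1$, and $P=0$ on $\mathcal F$.

Apply (12) to $x\mapsto\Gamma(t-x)P(x)\chi(x-\theta)$, whose degree is at most $(1+5\gamma)n$. We get

$$
\Gamma_\theta=\sum_{q\in\mathcal Q\setminus\mathcal F}z_q\,P(q)\,\chi(q-\theta)\,\Gamma_q.
$$

Keeping the $O(\log n)$ terms with $|q-\theta|\le\ell$, and bounding the others by (1), proves (11). We choose $c_p$ so small that $L^p\le n^{1/5}$.

**Step 2: separated tuples.** For each $j\le p$, there is a signed measure $\xi_j$ on the $j$-tuples of points of $\mathcal Q\cap[\theta-\ell,\theta+\ell]$ at mutual distances at least $\Sigma/n$, such that

$$
\|\xi_j\|_{\mathrm{TV}}\le L^j,\qquad \Big\|\int\Gamma_{q_1}\otimes\dots\otimes\Gamma_{q_j}\,d\xi_j-\Gamma_\theta^{\otimes j}\Big\|\le n^{-19}.\tag{13}
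$$

We build it by induction. Given $(q_1,\dots,q_{j-1})$, let $\mathcal F$ be the set of listed points within $\Sigma/n$ of one of them. This set has at most $b$ points, and we integrate $q_j$ against the measure given by (11). The errors $\epsilon_j$ in (13) satisfy $\epsilon_0=0$ and

$$
\epsilon_j\le\sqrt2\,\epsilon_{j-1}+2^{(j-1)/2}L^jn^{-20},
$$

which gives the stated bound.

**Step 3: polarization.** By inverting a Vandermonde matrix, we find a signed measure $\vartheta$ on $\{0,\dots,p\}$ with $\int x^i\,d\vartheta=\mathbf 1_{\{i=1\}}$ for $0\le i\le p$. For $1\le i,j\le p$, consider

$$
\frac1{j!}\int\Big(\sum_{r=1}^jx_r\Gamma_{q_r}\Big)^{\otimes i}\,d\vartheta^{\otimes j}(x).
$$

On expanding, only the monomial $x_1\cdots x_j$ survives. So this tensor is zero if $i\ne j$, and it is the symmetrization of $\Gamma_{q_1}\otimes\dots\otimes\Gamma_{q_j}$ if $i=j$.

Let $a\in(0,1]$. Define $\Pi_\theta$ as the sum over $j\le p$ of the images of $(j!)^{-1}\xi_j\otimes\vartheta^{\otimes j}$ under the map $(q,x)\mapsto a\sum_rx_r\delta_{q_r}$. Thus $\Pi_\theta$ is a signed measure on a finite set of positive measures. Each of these has mass at most $p^2a$ and at most $p$ atoms, which are listed, $\Sigma/n$-separated and within $\ell$ of $\theta$.

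Symmetrization is a contraction that fixes $\Gamma_\theta^{\otimes j}$. Hence (13) gives

$$
\Big\|\int(\Gamma*\nu)^{\otimes j}\,d\Pi_\theta(\nu)-(a\Gamma_\theta)^{\otimes j}\Big\|\le n^{-19}\qquad\text{for }1\le j\le p.\tag{14}
$$

We also have $\|\Pi_\theta\|_{\mathrm{TV}}+1\le\Lambda$, where $\Lambda=CL^p\le n^{1/4}$.

**Step 4: the priors.** We use Lemma 5.2 with $M=\lfloor s/p\rfloor$. For each $i$, choose a set $\Theta_i\subset\Omega\cap A_i''$ of at least $c/(M\ell)$ points at mutual distances at least $4\ell$.

Let $\Pi_\theta=\Pi_\theta^+-\Pi_\theta^-$ be the Jordan decomposition, and let $\Xi_\theta$ be the unit mass at the measure $a\delta_\theta$. We define $\pi_i^0$ and $\pi_i^1$ respectively as

$$
\frac1{2\Lambda|\Theta_i|}\sum_{\theta\in\Theta_i}\Pi_\theta^+\qquad\text{and}\qquad\frac1{2\Lambda|\Theta_i|}\sum_{\theta\in\Theta_i}\big(\Pi_\theta^-+\Xi_\theta\big),
$$

each completed to a probability by a mass at the zero measure. This mass is at least $1/2$. Both priors are carried by $\mathcal M$, and the first is carried by $H_0$.

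For $j\le p$, (14) gives $\Delta_{i,j}\le n^{-38}$. For $j>p$, we bound $|\langle\Gamma*\nu,\Gamma*\nu'\rangle|$ by $2p^4a^2$ when $\nu$ and $\nu'$ come from the same $\theta$, and by $p^4a^2n^{-19}$ otherwise. This gives

$$
\Delta_{i,j}\le(2p^4a^2)^j\big(|\Theta_i|^{-1}+n^{-19}\big),
$$

and therefore

$$
\Delta\le\frac1n+C\,a^{2p+2}\,\frac{s^2\log n}n.
$$

We take $a=\varrho_p(s)/(s\log n)$, so that $\Delta\to0$.

Under the alternative prior, the number of spikes in $\Omega$ is binomial with parameters $M$ and $1/(2\Lambda)$. Its mean is at least $cn^{1/4}$. Hence, with probability tending to $1$,

$$
\mathcal D(\mu)\ge\frac{c\,sa}\Lambda\ge e^{-C_p\Sigma}(\log n)^{-p-1}\varrho_p(s).
$$

Lemma 5.2 concludes the proof. ∎
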